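# A Short Proof of Consistency for Semi-Symmetric Tensor PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-Symmetric Tensor PCA (SS-TPCA) summarizes a series of networks by a low-rank principal network and a loading vector, which are computed in alternation. Weylandt and Michailidis showed that this algorithm is consistent under sub-Gaussian noise when it is well initialized. Their proof, and the sharper one of Liu, Zheng, Zhang and Allen, control the updates through the Davis–Kahan theorem. We give a proof with no eigenvector perturbation bound and no principal angles. After a rescaling, both updates maximize a linear function over a set of unit vectors that contains the truth, so one inequality handles both. A brief averaging argument bounds the noise. The proof gives the original theorem in full, at every iteration and with explicit constants.

## 1 Introduction

Studies in neuroscience, social dynamics and transportation often record many networks on one set of nodes. Stacking $T$ undirected networks on $p$ nodes gives a $p\times p\times T$ tensor $\mathcal X$ with symmetric slices. SS-TPCA (Weylandt and Michailidis, 2022; Weylandt, 2022) extends principal components analysis to such data through the model

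$$\mathcal X=d\,V_*V_*^\top\circ u_*+\mathcal E. \tag{1}$$

Here $d>0$, the matrix $V_*\in\mathbb R^{p\times r}$ has orthonormal columns, $u_*\in\mathbb R^T$ is a unit vector, and $\mathcal E$ is noise with symmetric slices.

The fitting problem is non-convex, so the main theorem of that work concerns the output of an alternating algorithm. From a good initialization, the root mean squared errors for $u_*$ and $V_*$ are, with high probability, at most of order $\sigma r\sqrt p/d$ and $\sigma r\sqrt T/d$, where $\sigma$ is the noise scale. The iterates approach this accuracy at a linear rate. This note gives a simpler proof of that theorem.

### 1.1 Selected Related Work

**Semi-symmetric tensors.** Weylandt and Michailidis apply the Davis–Kahan theorem to the $V$-update, and apply it again to a suitably rescaled rank-one matrix for the $u$-update. This produces two different trigonometric recursions, which they join through a small-angle comparison and then iterate.

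The closest work to ours is that of Liu et al. (2023), who analyze a multi-modal extension of SS-TPCA. They also apply Davis–Kahan to each update. They obtain convergence in one step, the improved rate $\sigma\sqrt{p+T}/d$, and a weaker initialization condition. These improvements reappear below and are due to them. Our contribution is the argument.

**Basic inequalities.** Comparing the objective at an estimate with its value at the truth is a standard device in $M$-estimation. Vu and Lei (2013) use it with projection matrices for principal subspaces, and Richard and Montanari (2014) use it for the global optimizer in rank-one tensor PCA. Related comparisons appear in analyses of projected power methods, such as Boumal (2016). We apply the device to each half of an iteration.

**Random tensors.** Tomioka and Suzuki (2014) bound the operator norm of a sub-Gaussian tensor by a covering argument, and our noise bound is a semi-symmetric version of theirs. Its proof is an elementary form of the PAC-Bayesian method of Catoni and co-authors. The idea of averaging over Euclidean balls is taken from Zhivotovskiy (2021, Section 2.1). See also Aden-Ali (2025).

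### 1.2 Notation

For vectors, matrices and tensors alike, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean (Frobenius) inner product and norm. We write $\mathcal V^{p\times r}$ for the $p\times r$ matrices with orthonormal columns. The outer product is $(B\circ z)_{ijt}=B_{ij}z_t$, so that $\langle B\circ z,B'\circ z'\rangle=\langle B,B'\rangle\langle z,z'\rangle$. We set

$$\mathcal X\bar\times_3u=\sum_t u_t\mathcal X_{\cdot\cdot t},\qquad [\mathcal X;V]_t=\operatorname{Tr}(V^\top\mathcal X_{\cdot\cdot t}V),\qquad \|\mathcal E\|_{\rm op}=\max_{\|a\|=\|b\|=\|z\|=1}\langle\mathcal E,ab^\top\circ z\rangle .$$

For $\sigma>0$, a random variable $\xi$ is $\sigma$-sub-Gaussian if $\mathbb E e^{\lambda\xi}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.

We use two textbook facts about a symmetric matrix $M$ (Horn and Johnson, 2013, Chapter 4).

- *Ky Fan.* Orthonormal eigenvectors for the $r$ largest eigenvalues maximize $\langle M,VV^\top\rangle$ over $V\in\mathcal V^{p\times r}$.
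- *Courant–Fischer.* If $v^\top Mv\ge c$ for all unit vectors $v$ in an $m$-dimensional subspace, then at least $m$ eigenvalues of $M$ are at least $c$.

### 1.3 Contributions

We show that the two updates need only one analysis. A single inequality, which comes from the optimality of each update, replaces both uses of Davis–Kahan and the work of combining them. Section 2 recalls the algorithm, and Section 3 states and proves the theorem. Section 4, which the proof does not use, makes further comparisons with the earlier results.

## 2 Computing the SS-TPCA

The algorithm alternates between the two arguments of the objective

$$\langle\mathcal X,VV^\top\circ u\rangle=\langle\mathcal X\bar\times_3u,\,VV^\top\rangle=\langle[\mathcal X;V],\,u\rangle. \tag{2}$$

**Algorithm 1** (Weylandt and Michailidis). Start from a unit vector $u^{(0)}\in\mathbb R^T$. For $k=1,2,\dots$:

1. Let $V^{(k)}$ consist of orthonormal eigenvectors of $\mathcal X\bar\times_3u^{(k-1)}$ for the $r$ eigenvalues of largest magnitude.
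2. Let $u^{(k)}=[\mathcal X;V^{(k)}]\,/\,\|[\mathcal X;V^{(k)}]\|$.

Ties may be broken arbitrarily, and if the denominator vanishes then $u^{(k)}$ may be any unit vector. Everything below also holds if step 1 orders the eigenvalues by value rather than by magnitude.

## 3 Statistical Consistency

**Theorem 1.** *Let $\mathcal X$ follow model (1), where the entries $\mathcal E_{ijt}$ with $i\le j$ are independent and $\sigma$-sub-Gaussian. Fix $s\ge p+T$. With probability at least $1-e^{-s}$, for every initialization with $\langle u^{(0)},u_*\rangle\ge 1/2$ and every $k\ge1$, the iterates of Algorithm 1 satisfy*

$$\min_{\epsilon=\pm1}\|u_*-\epsilon u^{(k)}\|\le\frac{225\,\sigma\sqrt s}{d},\qquad \min_{O\in\mathcal V^{r\times r}}\frac{\|V_*-V^{(k)}O\|}{\sqrt r}\le\frac{225\,\sigma\sqrt s}{d}. \tag{3}$$

Taking $s=p+T\le 2pT$ gives, with probability at least $1-e^{-(p+T)}$,

$$\min_{\epsilon=\pm1}\frac{\|u_*-\epsilon u^{(k)}\|}{\sqrt T}\le\frac{320\,\sigma\sqrt p}{d},\qquad \min_{O\in\mathcal V^{r\times r}}\frac{\|V_*-V^{(k)}O\|}{\sqrt{pr}}\le\frac{320\,\sigma\sqrt T}{d}.$$

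This contains each part of the original theorem.

- **Rates.** These are the original bounds without the factor $r$ and without logarithmic terms. The Frobenius bound for $V$ also bounds the spectral norm.
- **Initialization.** We allow an initial angle of $60^\circ$. Weylandt (2022) requires about $53^\circ$ or less, and the formal condition of Weylandt and Michailidis (2022) implies $\langle u^{(0)},u_*\rangle\ge1-\arctan(1/2)>1/2$.
- **Signal strength.** No lower bound on $d$ is assumed.
- **Convergence.** The final accuracy holds from $k=1$ onward. Linear convergence to the noise level therefore holds with any contraction factor.

The proof has a deterministic part and a probabilistic part.

### 3.1 One Inequality for Both Updates

Suppose that $\|\mathcal E\|_{\rm op}\le\eta$ for some $\eta>0$, and put $\delta=6\eta/d$. Represent each $V\in\mathcal V^{p\times r}$ by

$$A=VV^\top/\sqrt r,$$

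which has norm one. The model becomes $\mathcal X=d\sqrt r\,A_*\circ u_*+\mathcal E$, and the algorithm produces a single chain of unit vectors

$$u^{(0)}\to A^{(1)}\to u^{(1)}\to A^{(2)}\to u^{(2)}\to\cdots. \tag{4}$$

For a member $x$ of the chain, let $x_*$ denote its target, which is $u_*$ or $A_*$.

**Proposition 2.** *If $x\to y$ is a step of (4) and $2\langle x,x_*\rangle\ge\delta$, then*

$$\|y-y_*\|\le\frac{\delta}{2\langle x,x_*\rangle}.$$

*Proof.* One of $x,y$ is a matrix and the other is a vector. Write $x\circ y$ for their outer product with the matrix placed first.

We first check that the update scores at least as well as the truth:

$$\langle\mathcal X,x\circ y\rangle\ge\langle\mathcal X,x\circ y_*\rangle. \tag{5}$$

For a $u$-update, this follows from (2) and Cauchy–Schwarz. For a $V$-update, it follows from (2) and Ky Fan, provided the $r$ eigenvalues of largest magnitude are the $r$ largest. To see that they are, note that for unit $v$,

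$$v^\top(\mathcal X\bar\times_3x)v\ \ge\ d\langle x,x_*\rangle\|V_*^\top v\|^2-\eta\ \ge\ 3\eta\|V_*^\top v\|^2-\eta .$$

By Courant–Fischer, at least $r$ eigenvalues are $2\eta$ or more, and none is below $-\eta$. This proves (5).

Now substitute the model into (5). Since $\langle y-y_*,y_*\rangle=-\frac12\|y-y_*\|^2$ for unit vectors, we obtain

$$\frac{d\sqrt r}{2}\,\langle x,x_*\rangle\,\|y-y_*\|^2\le\langle\mathcal E,\,x\circ(y-y_*)\rangle. \tag{6}$$

For either update, $x\circ(y-y_*)=B\circ z$, where $B$ is symmetric of rank at most $2r$ and $\|B\|\|z\|=\|y-y_*\|$. Expanding $B=\sum_i\mu_ib_ib_i^\top$ in orthonormal eigenvectors bounds the right side of (6) by

$$\eta\|z\|\sum_i|\mu_i|\le\eta\sqrt{2r}\,\|B\|\|z\|=\eta\sqrt{2r}\,\|y-y_*\|.$$

Hence $2\langle x,x_*\rangle\|y-y_*\|\le4\sqrt2\,\eta/d\le\delta$. ∎

### 3.2 Noise Model

**Proposition 3.** *Under the assumptions of Theorem 1, $\|\mathcal E\|_{\rm op}\le25\sigma\sqrt s$ with probability at least $1-e^{-s}$.*

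*Proof.* Draw $a,b\in\mathbb R^p$ and $z\in\mathbb R^T$ uniformly from the balls of radius $2$ about the origin, independently of each other and of $\mathcal E$. Put $Z=\langle\mathcal E,ab^\top\circ z\rangle$ and let $\lambda>0$.

First fix $\mathcal E$, together with unit vectors $a_0,b_0,z_0$ attaining $\|\mathcal E\|_{\rm op}$. With probability $2^{-(2p+T)}$, the vectors $a,b,z$ fall in the unit balls about $a_0,b_0,z_0$. Given this event, they are independent with means $a_0,b_0,z_0$, so $Z$ has conditional mean $\|\mathcal E\|_{\rm op}$. Jensen's inequality gives

$$\mathbb E_{a,b,z}\,e^{\lambda Z}\ge2^{-(2p+T)}e^{\lambda\|\mathcal E\|_{\rm op}}.$$

Next fix $a,b,z$. Then $Z$ is a linear combination of the independent entries of $\mathcal E$, with coefficients $z_t(a_ib_j+a_jb_i)$ for $i<j$ and $z_ta_ib_i$ for $i=j$. The squared coefficients sum to at most $2\|a\|^2\|b\|^2\|z\|^2\le128$, so

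$$\mathbb E_{\mathcal E}\,e^{\lambda Z}\le e^{64\lambda^2\sigma^2}.$$

By Fubini's theorem, $\mathbb E\,e^{\lambda\|\mathcal E\|_{\rm op}}\le 2^{2p+T}e^{64\lambda^2\sigma^2}\le4^se^{64\lambda^2\sigma^2}$. Markov's inequality with $\lambda=25\sqrt s/(128\sigma)$ now gives

$$\mathbb P\big(\|\mathcal E\|_{\rm op}>25\sigma\sqrt s\big)\le4^se^{-625s/256}\le e^{-s}.\qquad ∎$$

### 3.3 Proof of Theorem 1

Work on the event of Proposition 3, with $\eta=25\sigma\sqrt s$ and $\delta=6\eta/d$. It suffices to bound both errors in (3) by $\frac32\delta$.

The error in $V$ is controlled by the error in $A$ through the usual Procrustes calculation. Take a singular value decomposition $V^\top V_*=L\operatorname{diag}(\gamma_i)R^\top$, where $0\le\gamma_i\le1$, and set $O=LR^\top$. Then

$$\|V_*-VO\|^2=2r-2\sum_i\gamma_i\le2r-2\sum_i\gamma_i^2=r\|A-A_*\|^2. \tag{7}$$

Both errors in (3) are always at most $\sqrt2$, the first by the choice of sign and the second by (7). We may therefore assume $\delta\le1$.

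For a unit vector $x$, the conditions $2\langle x,x_*\rangle\ge1$ and $\|x-x_*\|\le1$ are equivalent. Proposition 2 thus shows that at every step $x\to y$ of (4),

$$\|x-x_*\|\le1\quad\Longrightarrow\quad\|y-y_*\|\le\delta\le1 .$$

The chain starts with $\|u^{(0)}-u_*\|\le1$, so every later member is within $\delta$ of its target. Together with (7), this proves (3). ∎

## 4 Comparison with Earlier Analyses

| Analysis | Tool for the updates | Bound on the error in $u$, up to constants and logarithms | Convergence |
|---|---|---|---|
| Weylandt and Michailidis | Davis–Kahan for each update | $\sigma r\sqrt{pT}/d$ | Linear |
| Liu et al., for one tensor | Davis–Kahan for each update | $\sigma\sqrt{p+T}/d$ | One step |
| This note | Inequality (6) for both | $\sigma\sqrt{p+T}/d$ | One step |

The shorter argument also recovers three further features of the earlier analyses.

**Arbitrary noise.** Randomness enters only through Proposition 3. For any semi-symmetric $\mathcal E$, Section 3.3 bounds both errors in (3) by $9\|\mathcal E\|_{\rm op}/d$. The original analysis instead expresses the noise level through $N=\|\mathcal E\|_{r\text{-op}}=\max_{V\in\mathcal V^{p\times r}}\|[\mathcal E;V]\|$. Our bound implies one of that form, because $\|\mathcal E\|_{\rm op}\le2N$ when $r<p$.

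Indeed, for unit $u$, every sum of $r$ eigenvalues of $\mathcal E\bar\times_3u$ lies in $[-N,N]$. If the eigenvalues share a sign, each has magnitude at most $N$. Otherwise, exchanging the largest eigenvalue for the smallest in such a sum shows that they differ by at most $2N$, which bounds both magnitudes.

**Weaker initialization.** Suppose only that $d\ge6\eta$ and $\langle u^{(0)},u_*\rangle\ge3\eta/d$. Proposition 2 gives $\|A^{(1)}-A_*\|\le1$, and the induction starts from there. Every member of (4) from $u^{(1)}$ onward is then within $\delta$ of its target. These are Assumptions 1 and 2 of Liu et al., with the constants $6$ and $3$ in place of $5$ and $\sqrt8$.

**Spectral norm.** Liu et al. also bound the largest principal angle between $V^{(k)}$ and $V_*$. Given Section 3.3 with $\delta\le1$, such a bound follows from the standard residual identity behind Davis–Kahan. Let $\Lambda$ be the diagonal matrix of eigenvalues selected at iteration $k$. Its diagonal entries are at least $d/2-\eta\ge d/3$, and

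$$(I-V_*V_*^\top)V^{(k)}=(I-V_*V_*^\top)(\mathcal E\bar\times_3u^{(k-1)})V^{(k)}\Lambda^{-1}.$$

The left side therefore has spectral norm at most $3\eta/d$.

## 5 Conclusions

Each SS-TPCA update scores at least as well as the true factor would. By moving away from the truth, it loses signal quadratically in the distance and gains from the noise at most linearly. An input within distance one of its target therefore yields an output within the noise level of its own, and this is the whole deterministic argument. Like the original theorem, the result concerns a single factor and a suitable initialization. Deflation for several factors requires a separate analysis.

## References

- Aden-Ali, I. (2025). On the injective norm of sums of random tensors and the moments of Gaussian chaoses. arXiv:2503.10580.
- Boumal, N. (2016). Nonconvex phase synchronization. *SIAM Journal on Optimization* 26(4).
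- Horn, R. A. and Johnson, C. R. (2013). *Matrix Analysis*, 2nd ed. Cambridge University Press.
- Liu, J., Zheng, L., Zhang, Z. and Allen, G. I. (2023). Joint semi-symmetric tensor PCA for integrating multi-modal populations of networks. arXiv:2312.14416.
- Richard, E. and Montanari, A. (2014). A statistical model for tensor PCA. *Advances in Neural Information Processing Systems* 27.
- Tomioka, R. and Suzuki, T. (2014). Spectral norm of random tensors. arXiv:1407.1870.
- Vu, V. Q. and Lei, J. (2013). Minimax sparse principal subspace estimation in high dimensions. *Annals of Statistics* 41(6).
- Weylandt, M. (2022). Multivariate analysis of large-scale network series. Slides, University of Houston, 9 May 2022.
- Weylandt, M. and Michailidis, G. (2022). Multivariate analysis for multiple network data via semi-symmetric tensor PCA. arXiv:2202.04719.
- Zhivotovskiy, N. (2021). Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. arXiv:2108.08198.
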